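# Predicting Influence-Receptivity Networks in Polynomial Time: A Two-Thirds Rate and a Matching Planted Clique Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the influence-receptivity model of Yu, Gupta and Kolar, the mean of each observed network is a topic-weighted sum of sparse nonnegative rank-one matrices. Their guarantee requires well-conditioned topics and a large enough sample. We study what is possible without these requirements, for binary networks with independent edges and known topic distributions, under Kullback–Leibler prediction error per edge. With $s$ nonzero parameters and $N$ expected edges, exhaustive search has error $s/N$. We give a polynomial-time algorithm with error $(s/N)^{2/3}$ for balanced, well-conditioned topics. Without any conditioning, its error is $(s/N)^{1/2}$ provided that each observation shares at most logarithmically many topics with each node. These rates hold up to logarithms and need no assumption on signal strength or degree heterogeneity. Under the planted clique conjecture, with the number of topics allowed to grow, neither exponent can be improved. For $p$ nodes and $s=p$, the two lower bounds hold from $N=p^{1+\epsilon}$ up to $p^{5/2-\epsilon}$ and $p^{2-\epsilon}$, respectively. The first holds even when every observation has at most two topics and the condition number tends to one.

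## 1 Introduction

Networks on a fixed set of nodes are often observed many times, and the edges that appear depend on what each observation is about. Yu, Gupta and Kolar [1] model this by giving each node an influence vector and a receptivity vector over $K$ topics. For known and well-conditioned topic distributions, they prove that gradient descent with hard thresholding reaches the statistical error once the sample is large enough. One might hope to improve this to an efficient method that predicts as well as the parameter count allows at every sample size. With $s$ nonzero parameters and $N$ edges, that would mean an error of about $s/N$ per edge.

In this paper we show that the planted clique conjecture rules out such a method, and we find the rate that replaces $s/N$. We consider independent binary edges, known topic distributions and Kullback–Leibler loss. Up to logarithms, the following errors are attainable.

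| Running time | Additional assumption | Error per edge |
|---|---|---|
| unrestricted | none | $s/N$ |
| polynomial | topic conditioning at most $\gamma$ | $\gamma^{1/3}(s/N)^{2/3}$ |
| polynomial | an observation and a node share at most $\chi$ topics | $(\chi s/N)^{1/2}$ |

The first row is a standard benchmark. The other two are Theorem 1. The parameter $\gamma$ is bounded for balanced, well-conditioned topics. Theorem 2 shows, under planted clique and in an explicit polynomial range of the parameters, that the minimum of the last two rates and the trivial rate $1$ is optimal in the worst case. This includes the dependence on $\gamma$ and $\chi$.

For an example of where the exponent $2/3$ comes from, consider citations in a specialized area whose papers also touch a popular topic. A specialist who contributes $a$ citations does not stand out among outsiders who contribute $a^2$ each, because their counts fluctuate by $a$. A total of $N$ edges can supply such cover for $N/a^2$ node-topic pairs. Estimating a parameter for each pair costs $N/a^2$ in total loss, while ignoring all memberships weaker than $a$ costs $sa$. The two costs balance at $s^{2/3}N^{1/3}$. The main difficulty is to attain this balance when edge probabilities differ by many orders of magnitude, so that the log-likelihood has no useful Lipschitz constant.

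**Notation.** There are $p$ nodes, $K$ topics and $n$ observations, indexed by $j,\ell$, by $k$ and by $i$. A *cell* is a triple $\omega=(i,j,\ell)$. We write $\|\cdot\|_0$ for the number of nonzero entries, and $\|\cdot\|_1$, $\|\cdot\|_F$, $\|\cdot\|_2$, $\|\cdot\|_*$ for the entrywise $\ell_1$, Frobenius, spectral and nuclear norms. Let $L=\lceil\log(3np^2K)\rceil$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le CL^Cb$.

## 2 Model

The influence and receptivity matrices are $B_1,B_2\in\mathbb R_+^{p\times K}$, with columns $b_k^1,b_k^2$. Observation $i$ has a known topic distribution $m_i$, and we call $(m_1,\dots,m_n)$ the *design*. As in [1], the mean of network $i$ is
$$X_i^*=B_1\operatorname{diag}(m_i)B_2^\top=\sum_k m_{ik}\Theta_k,\qquad \Theta_k=b_k^1(b_k^2)^\top .$$
We observe independent Bernoulli variables $X(\omega)$ with means $P(\omega)=(X_i^*)_{j\ell}\le1$. Throughout, $N\le np^2$ is a known upper bound on the expected number of edges $\sum_\omega P(\omega)$.

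Let $n_k=\sum_i m_{ik}$, and discard topics with $n_k=0$. Put $f_{ik}=m_{ik}/n_k$ and $A_k=n_k\Theta_k$, so that $P(\omega)=\sum_kf_{ik}(A_k)_{j\ell}$. Let $\alpha_k$, $\beta_k$ and $\pi_k$ be the row sums, column sums and total of $A_k$. Then $\sum_k\pi_k\le N$, and $A_k=\alpha_k\beta_k^\top/\pi_k$ when $\pi_k>0$.

A prediction is any nonnegative array $Q$ on the cells. Its loss is
$$D(P\|Q)=\sum_\omega\Big(P\log\frac PQ-P+Q\Big)\ \ge\ H^2(P,Q)=\sum_\omega\big(\sqrt P-\sqrt Q\big)^2 .$$
When $P,Q\le1/2$, $D$ is within a constant factor of the excess log-loss on an independent copy of the data. The error per edge is $D/N$. We prove upper bounds for $D$ and lower bounds for $H^2$.

**Related Works.** The known-topic theorem of [1] bounds the parameter error for large enough $n$, assuming $H_\Theta=n^{-1}\sum_im_im_i^\top\succeq\mu_\Theta I_K$. Our lower bound does not contradict it. It limits guarantees that are uniform in the sample size and the signal strength.

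The closest algorithms concern a single low-rank probability matrix. After Huang, Kakade, Kong and Valiant [2], Jain and Orlitsky [3] and Chhor, Klopp and Tsybakov [4] obtained the optimal $\ell_1$ rate $\sqrt{Kp/N}$, up to logarithms, in polynomial time. Multiview probability tensors are treated in [5]. The matrix rate becomes nontrivial at $N\approx Kp$. For bounded $\gamma$ or $\chi$, ours become nontrivial at $N\approx s$, whatever $K$ is. Penalized likelihood gives fast rates for sparse factor models [6], but the analysis requires a global optimizer. Proposition 1 is a result of that kind, and we do not claim it as new.

Our algorithm borrows several ideas. Grouping nodes by degree appears in [2, 4], and fitting a rank-one array by its marginals in [7]. The analysis of likelihoods over nuclear norm balls by symmetrization and contraction comes from [8, 9], where the means are bounded away from zero. Repeated mixing of density estimates is in the spirit of [10]. We add clipping and balancing steps that remove the lower bound on the means, and a choice of centers and weights that gives the exponent $2/3$.

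Planted clique reductions for sparse problems were developed in [11, 12, 13], and we use a rejection kernel in the sense of [13, 14]. For a single network, Luo and Gao [15] prove low-degree lower bounds for graphon estimation, which are the closest analogue of our exponent $1/2$. A computational gap for prediction in ill-conditioned sparse regression is shown in [16]. To our knowledge, neither half of the $2/3$ result was known.

## 3 Optimization

The algorithm maintains a prediction $Q$ and improves it by a sequence of convex programs. It has a tuning parameter $u\ge1$, chosen in Section 4.

**Fresh samples.** Put
$$T=12L^2,\qquad \tau=\frac1{2+2T(1+\lceil\log_2N\rceil)},\qquad \Lambda=\frac{C_1L}{\tau},\qquad R=\Lambda^{C_2}su,$$
where $C_1,C_2$ are large absolute constants. Give each cell an independent uniform label in $[0,1]$. The $t$-th *fresh sample* selects the unused cells whose label is below $1-(1-\tau)^t$. It sets $Y=X/\tau$ on these cells and $Y=0$ elsewhere.

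Let $U$ denote the set of cells unused before a sample is drawn. Given the past, the variables $Y(\omega)$, $\omega\in U$, are independent, lie in $[0,1/\tau]$ and have means $P(\omega)$. One run draws at most $1/(2\tau)$ samples, so it never uses a cell with label at least $1/2$.

**Blocks.** A *block* $c$ consists of a topic $k(c)$, a height $\theta_c>0$, a nonempty rectangle $I_c\times J_c$, a center $\hat F_c\in[0,1]^{I_c\times J_c}$ and a weight $v_c\ge1$. Matrices on a rectangle are extended by zero. We optimize over the convex set
$$\mathcal F=\Big\{(F_c)_c:\ F_c\in[0,1]^{I_c\times J_c},\quad \sum_c\sqrt{v_c}\,\|F_c-\hat F_c\|_*\le R\Big\}.$$
Each row $j_0\in I_c$ defines a probability distribution on cells,
$$\nu(i,j,\ell)=f_{i,k(c)}\,\mathbf 1\{j=j_0,\ \ell\in J_c\}/|J_c| .$$
Each column defines one in the same way. We call these distributions *lines*.

**Initialization.** The blocks are built from the first fresh sample in one of two ways. Both use the ramp $\varphi(t)=\min\{1,(t-1)_+\}$, applied entrywise, and the levels
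$$\mathcal A=\{2^ta_0:\ t=0,\dots,\lceil2\log_2N\rceil\}.$$
Blocks with empty rectangles are dropped.

*Initialization A* uses weights $\psi_{ik}$ satisfying
$$\sum_i\psi_{ik}m_{ik'}=n_k\mathbf 1\{k=k'\},\qquad \max_i\sum_k\psi_{ik}^2\le\gamma. \tag{1}$$
Each quantity $z\in\{\alpha_{kj},\beta_{k\ell},\pi_k\}$ equals $\sum\psi_{ik}P(\omega)$, summed over the cells in row $j$, the cells in column $\ell$, or all cells. Summing over the same cells, put
$$\hat z=\sum\psi_{ik}Y,\qquad \hat V_z=\sum\psi_{ik}^2Y,\qquad e_z=\Lambda(\hat V_z+\gamma)^{1/2},$$
and set $z^-=(\hat z-e_z)_+$ and $z^+=\max\{\hat z+e_z,1\}$. Take $a_0=4\Lambda u$. For each $k$ and $a,a',h\in\mathcal A$, form the block with
$$\theta_c=aa'/h,\qquad I_c=\{j:\alpha^+_{kj}>a\},\qquad J_c=\{\ell:\beta^+_{k\ell}>a'\},$$
$$\hat F_c=\varphi(h/\pi_k^+)\,\varphi(\alpha_k^-/a)\,\varphi(\beta_k^-/a')^\top,\qquad v_c=1+\theta_c(|I_c|+|J_c|).$$

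*Initialization B* needs no weights. Define the *exposure* of row $j$ to topic $k$ as $E_{kj}=\sum_{i:m_{ik}>0}\sum_\ell P(i,j,\ell)$, and define column exposures symmetrically. Let $\hat E$ be the same sum with $Y$ in place of $P$, and let $E^+=2\hat E+\Lambda$. Take $a_0=1$. For each $k$, each $a,a',h\in\mathcal A$ and all powers of two $\lambda,\lambda'$, form the block with
$$\theta_c=aa'/h,\qquad \hat F_c=0,\qquad v_c=\lambda+\lambda'.$$
Its rows are those with $E^+\in(\lambda/2,\lambda]$, and its columns are those with $E^+\in(\lambda'/2,\lambda']$.

**Algorithm 1 (Clipped likelihood refinement).** Start from $Q\equiv1$ and perform the following round $T$ times.

1. *Floor.* Add $1/(np^2)$ to every entry of $Q$.
2. *Balance* (skipped under Initialization B). Set $z_\nu=\Lambda$ for every line and add $\sum_\nu z_\nu\nu$ to $Q$. Then repeat $\lceil\log_2N\rceil$ times: draw a fresh sample, flag the lines with $\sum_UY\nu/Q>3$, add $\sum_{\nu\text{ flagged}}z_\nu\nu$ to $Q$, and double each flagged $z_\nu$.
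3. *Fit.* Define
$$G_c(\omega)=\min\Big\{2,\frac{\theta_cf_{i,k(c)}}{Q(\omega)}\Big\},\qquad g_F(\omega)=\sum_cG_c(\omega)(F_c)_{j\ell}.$$
Draw a fresh sample. Maximize over $F\in\mathcal F$, to additive accuracy $1$, the concave function
$$\sum_{\omega\in U}\Big(Y\log\frac{1+g_F}2-Q\,\frac{g_F-1}2\Big). \tag{2}$$
Replace $Q$ by $\min\{1,\,Q(1+g_F)/2\}$.

We run the initialization and Algorithm 1 twice, the second time with every label $\xi$ replaced by $1-\xi$. The estimator $\hat P$ equals the first output on cells with label at least $1/2$ and the second output elsewhere. Every cell is therefore predicted by a run that did not use it.

## 4 Theoretical result

We use three conditions. The first is always assumed, and either of the other two gives a rate. Proofs are in the Appendix.

**Sparsity Condition (SC).** $\|B_1\|_0+\|B_2\|_0\le s$, where $1\le s\le N$.

**Topic Condition (TC$_\gamma$).** Weights satisfying (1) are available.

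This is a quantitative form of the topic condition of [1]. If $H_\Theta\succeq\mu_\Theta I_K$, the least squares weights $\psi_{ik}=(n_k/n)(H_\Theta^{-1}m_i)_k$ satisfy (1) with $\gamma=\max_k(n_k/(n\mu_\Theta))^2$. Hence $\gamma=O(1)$ if the topics are balanced and well conditioned, meaning that $n_k=O(n/K)$ and $\mu_\Theta$ has order $1/K$. Note that (1) forces $\gamma\ge1$.

**Crowding Condition (CC$_\chi$).** For every observation $i$ and node $j$, at most $\chi\geq1$ topics have $m_{ik}b^1_{jk}>0$, and at most $\chi$ have $m_{ik}b^2_{jk}>0$.

This holds for every design if each node has at most $\chi$ topics. It also holds for all $B_1,B_2$ if each observation has at most $\chi$ topics. In the simulations of [1], $\chi\le3$.

We write $\gamma=\infty$ or $\chi=\infty$ when a condition is not imposed, and set
$$u=\min\Big\{\frac Ns,\ \Big(\frac{\gamma N}s\Big)^{1/3},\ \Big(\frac{\chi N}s\Big)^{1/2}\Big\}. \tag{3}$$
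We use Initialization A if the second term attains the minimum, and otherwise Initialization B if the third does. In the remaining case we output $\hat P\equiv1/(np^2)$.

We first record the benchmark without computational constraints.

**Proposition 1.** *For every design, some estimator has $\mathbb ED(P\|\hat P)\le CsL^2$ under (SC). For $p,s\ge2$, there is a design with $\gamma=\chi=1$ on which every estimator has worst-case risk $\mathbb EH^2(P,\hat P)\ge s/C$.*

Call a system of blocks *admissible* if there is $F^*\in\mathcal F$ such that, with $\tilde A_k=\sum_{c:k(c)=k}\theta_cF_c^*$, the following hold.

- (i) $\tilde A_k\le A_k$ entrywise, and $\sum_k\|A_k-\tilde A_k\|_1\le R$.
- (ii) If $(F_c^*)_{j\ell}>0$, then $\theta_c\le(A_{k(c)})_{j\ell}$.
- (iii) If balancing is used, then $v_c=1+\theta_c(|I_c|+|J_c|)$ and there are at most $R$ lines. If it is skipped, then every row and column of block $c$ has exposure at most $v_c$ to topic $k(c)$.

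**Lemma 1.** *Under (SC), (TC$_\gamma$) and (CC$_\chi$), the chosen initialization produces at most $CKL^5$ blocks, and they are admissible with probability at least $1-e^{-2L}$.*

Admissible blocks give linear convergence, with no need to start near $P$.

**Lemma 2.** *Fix an admissible system of at most $CKL^5$ blocks with $R\ge1$. Let $D_t$ be the loss after round $t$, summed over the cells that are still unused. Then*
$$\mathbb ED_t\le\Big(1-\frac1{12L}\Big)^tnp^2+CL\Lambda R .$$

**Theorem 1.** *Suppose that (SC), (TC$_\gamma$) and (CC$_\chi$) hold, with $s,N,\gamma,\chi$ known and $\gamma,\chi\in[1,\infty]$. The estimator $\hat P$ is computable in time polynomial in $n,p,K$, and*
$$\frac{\mathbb ED(P\|\hat P)}N\ \lesssim\ \frac{su}N=\min\Big\{1,\ \gamma^{1/3}\Big(\frac sN\Big)^{2/3},\ \Big(\frac{\chi s}N\Big)^{1/2}\Big\}.$$

**Remark 1.** With no sparsity and no condition on the design, the same method has error per edge $\lesssim\sqrt{Kp/N}$ for $N\ge Kp$; see Appendix A.4. Thus the threshold $N\approx Kp$ known for one matrix [3, 4] suffices for any number of networks with arbitrary known topic distributions.

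**Remark 2.** The prediction $\hat P$ need not itself have influence-receptivity form. We have not optimized the powers of $L$.

## 5 Computational lower bound

Theorem 1 loses a factor $u$ against Proposition 1. We now show that this loss is necessary under the following standard conjecture.

**Planted Clique Conjecture (PC).** Fix $\eta\in(0,1/2)$. Consider testing $G(2r,1/2)$ against the same graph with a clique planted on $2\lfloor r^{1/2-\eta}\rfloor$ uniformly random vertices. No randomized circuits of polynomial size make both error probabilities tend to zero along an infinite sequence of $r$.

**Theorem 2.** *Assume (PC), and fix $\epsilon\in(0,1)$ and $C_0$. Consider a sequence of parameters with $p\to\infty$, $\gamma\in[5,\infty]$, $\chi\in[\log p,\infty]$ and*
$$p^\epsilon s\le N\le p^{C_0},\qquad u^2\le\min\{p,\ s,\ \sqrt N\}. \tag{4}$$
*There are designs satisfying (TC$_\gamma$), with $n$ and $K$ polynomial in $p$, on which every randomized polynomial-time estimator satisfies*
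$$\sup\ \mathbb EH^2(P,\hat P)\ge su^{1-\epsilon}$$
*for all large $p$. The supremum is over models that satisfy (SC) and (CC$_\chi$) and have at most $N$ expected edges.*

*If $\gamma$ is bounded, the designs can be chosen with at most two topics per observation, $\max_kn_k\le2n/K$, and $\|KH_\Theta-I_K\|_2\to0$.*

For $s=p$ and bounded $\gamma$, condition (4) covers $p^{1+\epsilon}\le N\le p^{5/2-\epsilon}$. In this range the best worst-case error per edge in polynomial time is $(s/N)^{2/3+o(1)}$. For $s=p$, $\gamma=\infty$ and $\chi=\log p$, it covers $p^{1+\epsilon}\le N\le p^{2-\epsilon}$, where the best error is $(s/N)^{1/2+o(1)}$. The theorem allows arbitrary predictions, so it applies to the algorithm of [1] with any efficient initialization.

The example uses one broad background topic to hide many small ones. The reduction places the unknown clique in a randomly chosen small topic and generates the others itself. An estimator that predicts well on most topics must then reveal the clique.

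## 6 Conclusion

Under planted clique and in the range (4), efficient prediction with known topics costs the factor $u$ in (3), up to $p^{o(1)}$. Good conditioning improves the exponent from $1/2$ to $2/3$. Even a condition number tending to one does not restore the statistical exponent $1$.

Several questions remain. Our lower bound uses about $s/u$ topics, and we do not determine the optimal polynomial-time rate for smaller $K$ or outside (4). It would also be useful to attain the rate with an output of influence-receptivity form, and to treat unknown topic distributions.

## A Technical proofs

We use three standard facts.

- *Bernstein's inequality.* A sum of independent centered variables bounded by $\kappa$, with variance at most $V$, is at most $\sqrt{2Vt}+\kappa t$ in absolute value with probability at least $1-2e^{-t}$. In particular, with this probability a sum $W$ of independent variables in $[0,\kappa]$ satisfies
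$$|W-\mathbb EW|\le\mathbb EW/8+5\kappa t. \tag{5}$$
- *Contraction* [17, Theorem 4.12]. For independent random signs $\sigma_\omega$ and 1-Lipschitz functions $\phi_\omega$ vanishing at zero, $\mathbb E\sup_t|\sum\sigma_\omega\phi_\omega(t_\omega)|\le2\,\mathbb E\sup_t|\sum\sigma_\omega t_\omega|$, over any bounded set of vectors $t$.
- *Matrix Bernstein* [18, Theorem 1.6]. Let $W$ be a sum of independent centered $p\times p$ matrices of norm at most $\kappa$, with $\|\mathbb EWW^\top\|_2,\|\mathbb EW^\top W\|_2\le V$. Then $\mathbb P(\|W\|_2\ge t)\le2p\exp(-t^2/(2V+2\kappa t/3))$.

After every round, $1/(2np^2)\le Q\le1$, so $D(P\|Q)\le e^{2L}$. A failure event of probability $e^{-2L}$ therefore adds at most $1$ to the expected loss. We write $s_k=\|b_k^1\|_0+\|b_k^2\|_0$.

### A.1 Proof of Proposition 1

Parametrize $A_k$ by $\alpha_k\in[0,N]^p$ and $\beta_k/\pi_k\in[0,1]^p$, both zero if $\pi_k=0$. Round their entries up to multiples of $e^{-4L}$, form the mean array, add $1/(np^2)$, and truncate at $1$. Under (SC) this gives at most $e^{CsL}$ arrays $Q$. The rounded truth $Q^\circ$ satisfies $Q^\circ\ge P$ and $D(P\|Q^\circ)\le\sum(Q^\circ-P)\le2$.

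Maximize $\sum(X\log Q-Q)$ over these arrays. The difference between the objectives at $Q$ and $Q^\circ$ has mean at most $2-D(P\|Q)$, and its centered summands are bounded by $L$. Its variance is at most
$$2\sum P\log^2(P/Q)+2\sum P\log^2(P/Q^\circ)\le CL\,(D(P\|Q)+2),$$
because $t\log^2t\le C(1+\log_+t)(t\log t-t+1)$. By Bernstein's inequality, an array with $D(P\|Q)\ge4$ is selected with probability at most $2\exp(-D(P\|Q)/(CL))$. A union bound and integration give the upper bound.

For the lower bound, take $K=\lfloor s/2\rfloor$ topics, each with $t=\lfloor N/K\rfloor$ observations devoted to it alone. Let $\Theta_k$ have one nonzero entry, at position $(1,1)$, chosen independently and uniformly from $\{1/4,\ 1/4+1/(4\sqrt t)\}$. The two laws for a topic have bounded Kullback–Leibler divergence, and their mean arrays are at least $1/C$ apart in $H^2$. Le Cam's two-point bound gives Bayes risk at least $1/C$ per topic. ∎

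### A.2 Proof of Lemma 1

There are $O(L)$ levels and $O(L)$ occupied exposure bins per topic, which gives the number of blocks.

**Properties (i) and (ii).** For a block of topic $k$ with levels $a,a',h$, define
$$F_c^*=t\,xy^\top,\qquad t=\varphi(h/\pi_k),\quad x=\varphi(\alpha_k/a),\quad y=\varphi(\beta_k/a'), \tag{6}$$
with $F_c^*=0$ if $\pi_k=0$. Under Initialization B we restrict (6) to $I_c\times J_c$; these rectangles partition the node pairs as $\lambda,\lambda'$ vary. Under Initialization A, (6) is already supported on $I_c\times J_c$ on the event (7) below.

A positive entry of (6) has $\alpha_{kj}>a$, $\beta_{k\ell}>a'$ and $\pi_k<h$. This gives (ii).

Next, $a\varphi(z/a)$ is the length of $[a,2a]\cap[0,z]$. Apply this to $\alpha_{kj}$, to $\beta_{k\ell}$, and to $1/\pi_k$ with levels $1/h$. For $\pi_k>a_0$ we obtain
$$\tilde A_k=(\alpha_k-a_0)_+(\beta_k-a_0)_+^\top\Big(\frac1{\pi_k}-\frac1{\max\mathcal A}\Big),$$
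and otherwise $\tilde A_k=0$. Thus $\tilde A_k\le A_k$. Since $\max\mathcal A\ge N^2$, we have $\|A_k-\tilde A_k\|_1\le a_0s_k+\pi_k^2/N^2$. The sum is at most $a_0s+1\le R$, which gives (i).

It remains to prove (iii) and $F^*\in\mathcal F$.

**Initialization A.** Here $u^3=\gamma N/s$ and $u\le N/s$, so $u\ge\sqrt\gamma$. Let $V_z=\mathbb E\hat V_z$. The estimate $\hat z$ has variance at most $V_z/\tau$ and centered summands bounded by $\sqrt\gamma/\tau$. By (5), $V_z\le2\hat V_z+C\gamma L/\tau$ with high probability. Bernstein's inequality and a union bound then show that, with probability at least $1-e^{-2L}$,
$$z-2e_z\le z^-\le z\le z^+\le z+2e_z\ \text{ for all }z,\qquad \sum_\omega Y\le2N+\Lambda. \tag{7}$$
Assume (7). Let $w_k=\gamma s_k+\sum_z\hat V_z$, where the sum is over the $2p+1$ quantities of topic $k$. By (1),
$$\sum_kw_k\le\gamma s+3\gamma\sum_\omega Y\lesssim\gamma N=su^3. \tag{8}$$

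Suppose $j\in I_c$ and $z=\alpha_{kj}=0$. Then $2e_z>a\ge4\Lambda\sqrt\gamma$, which implies $\hat V_z\ge3a^2/(16\Lambda^2)$. The same argument applies to columns. Hence
$$|I_c|+|J_c|\lesssim s_k+\frac{w_k}{\min(a,a')^2}. \tag{9}$$
By (8), the number of lines is $\lesssim s+su^3/a_0^2\lesssim su$. This gives (iii).

Write the center as $\hat F_c=\hat t\,\hat x\hat y^\top$, and put $\Delta_c=F_c^*-\hat F_c$. By (7) and monotonicity of $\varphi$, we have $\hat t\le t$, $\hat x\le x$ and $\hat y\le y$. In particular $\Delta_c=0$ unless $0<\pi_k<h$, which we now assume. Counting nonzero coordinates gives
$$\|x\|_2^2\le\min\{s_k,\pi_k/a\},\qquad \|y\|_2^2\le\min\{s_k,\pi_k/a'\}.$$
Since $0\le\Delta_c\le xy^\top$, it follows that
$$\|\Delta_c\|_F^2\le s_k^2,\qquad \theta_c\|\Delta_c\|_F^2\le s_k\min(a,a'). \tag{10}$$

The ramp is 1-Lipschitz, and $z\mapsto\varphi(h/z)$ is $(4/h)$-Lipschitz. The vectors $x-\hat x$ and $y-\hat y$ vanish off the true supports. Therefore (7) gives
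$$\|x-\hat x\|_2^2\lesssim w_k/a^2,\qquad \|y-\hat y\|_2^2\lesssim w_k/a'^2,\qquad (t-\hat t)^2\lesssim w_k/h^2.$$
Changing one factor at a time, we get
$$\theta_c\|\Delta_c\|_F^2\lesssim\frac{aa'}h\Big(\frac{w_k}{a^2}\frac{\pi_k}{a'}+\frac{w_k}{a'^2}\frac{\pi_k}a+\frac{w_k}{h^2}\frac{\pi_k^2}{aa'}\Big)\le\frac{3w_k}{a_0}. \tag{11}$$

Multiply the first term of (9) by (11), and the second term by the second bound in (10). Adding the first bound in (10) gives
$$v_c\|\Delta_c\|_F^2\lesssim s_k^2+s_kw_k/a_0 .$$
The rank of $\Delta_c$ is at most two. By Cauchy–Schwarz and (8),
$$\sum_c\sqrt{v_c}\,\|\Delta_c\|_*\lesssim s+\sqrt{s\cdot su^3/a_0}\lesssim su.$$
Thus $F^*\in\mathcal F$ when $C_2$ is large enough.

**Initialization B.** By (5), with probability at least $1-e^{-2L}$ every exposure satisfies $E\le E^+\le4E+3\Lambda$. This gives (iii).

Now let $w_k$ be the sum of the values $E^+$ of topic $k$ over the rows in the support of $b_k^1$ and the columns in the support of $b_k^2$. Under (CC$_\chi$), each cell is counted in at most $2\chi$ of the corresponding exposures. Hence $\sum_kw_k\le8\chi N+3\Lambda s$.

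Suppose block $c$ contains $s'$ support rows and $s''$ support columns. Then $\lambda s'+\lambda's''\le2w_k$, so
$$v_c\|F_c^*\|_*^2\le(\lambda+\lambda')s's''\le2s_kw_k.$$
Cauchy–Schwarz gives $\sum_c\sqrt{v_c}\|F_c^*\|_*\lesssim\sqrt{\chi sN}=su$. ∎

### A.3 Proof of Lemma 2

Write $D_U$ for the loss summed over $U$. Removing cells from $U$ cannot increase it, and neither can truncating $Q$ at $1$. Adding a nonnegative array to $Q$ increases it by at most the added mass. So the floor and the initial line weights cost at most $1+\Lambda R$ per round.

**Balancing.** Put $\rho_\nu=\sum_UP\nu/Q$. Throughout this step $Q\ge\sum_\nu z_\nu\nu$, so each summand of $\sum_UY\nu/Q$ is at most $1/(\tau\Lambda)=1/(C_1L)$. By (5) and a union bound, with probability at least $1-e^{-2L}$ the following holds in every repetition: each flagged line has $\rho_\nu>2$, and each line with $\rho_\nu\ge4$ is flagged. Assume this.

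One repetition multiplies $Q$ by $1+y$, where $y=\sum_{\text{flagged}}z_\nu\nu/Q\le1$. Since $\log(1+y)\ge y/2$ on $[0,1]$, it decreases $D_U$ by
$$\sum_U\big(P\log(1+y)-Qy\big)\ge\sum_{\text{flagged}}z_\nu(\rho_\nu/2-1)\ge0.$$

Each $\rho_\nu$ is nonincreasing over the repetitions. A line that ended with $\rho_\nu\ge4$ would therefore have been doubled every time. It would then have $z_\nu\ge N$ and $\rho_\nu\le N/z_\nu\le1$, a contradiction. So every line ends with $\rho_\nu<4$.

Since $G_c^2\le2\theta_cf_{i,k(c)}/Q$, we conclude that for each $j\in I_c$,
$$\sum_{i,\ \ell\in J_c:\ \omega\in U}P(\omega)G_c(\omega)^2\le8v_c, \tag{12}$$
and likewise for each column. If balancing is skipped, (12) follows from (iii), because $G_c\le2$ and $G_c$ vanishes when $m_{i,k(c)}=0$.

**Population gain.** Condition on everything before the fitting sample. Let $\mathcal G(F)$ be (2) with $P$ in place of $Y$. Then
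$$\mathcal G(F)=D_U(P\|Q)-D_U\big(P\,\|\,Q(1+g_F)/2\big)=\sum_UQ\,\Gamma(r,g_F),$$
where $r=P/Q\le e^L$ and $\Gamma(r,g)=r\log\frac{1+g}2-\frac{g-1}2$.

Let $g_0=\min\{r,2\}$. If $r\le2$, the inequality $\log t\ge1-1/t$ gives $\Gamma(r,r)\ge(r-1)^2/6$, while $r\log r-r+1\le(r-1)^2$. If $r>2$, then $\Gamma(r,2)\ge r/12$, while $r\log r-r+1\le rL$. In both cases
$$\Gamma(r,g_0)\ge\frac{r\log r-r+1}{12L}. \tag{13}$$

Let $\tilde P(\omega)=\sum_kf_{ik}(\tilde A_k)_{j\ell}$. By (ii), a block with $(F_c^*)_{j\ell}>0$ has $\theta_cf_{i,k(c)}\le P(\omega)$, and hence $G_c\ge g_0\theta_cf_{i,k(c)}/P$. Together with (i), this gives
$$(\tilde P/P)\,g_0\le g_{F^*}\le r .$$
When $P=0$, we simply have $g_{F^*}=g_0=0$.

The derivative $\partial_g\Gamma=r/(1+g)-1/2$ is at most $r$, and it is nonnegative on $[2,r]$ when $r>2$. Therefore
$$Q\,\Gamma(r,g_{F^*})\ge Q\,\Gamma(r,g_0)-2(P-\tilde P).$$
Summing over $U$ and using (13) and (i), we get
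$$\mathcal G(F^*)\ge D_U(P\|Q)/(12L)-2R. \tag{14}$$

**Sampling error.** Let
$$Z=\sup_{F\in\mathcal F}\Big|\sum_U(Y-P)\big(\log(1+g_F)-\log(1+g_{\hat F})\big)\Big|.$$
The computed $F$ satisfies $\mathcal G(F)\ge\mathcal G(F^*)-2Z-1$. The function $\log(1+g)$ is 1-Lipschitz on $g\ge0$. Symmetrization, contraction conditional on $Y$, and duality of the nuclear and spectral norms give
$$\mathbb EZ\le4\,\mathbb E\sup_{F\in\mathcal F}\Big|\sum_U\sigma_\omega Y(g_F-g_{\hat F})\Big|\le4R\,\mathbb E\max_c\frac{\|W_c\|_2}{\sqrt{v_c}}.$$
Here $W_c$ is the matrix on $I_c\times J_c$ with entries $\sum_{i:\,\omega\in U}\sigma_\omega Y(\omega)G_c(\omega)$.

Each cell contributes to $W_c$ an independent centered matrix of norm at most $2/\tau$. Both variance matrices are diagonal. By $\mathbb EY^2\le P/\tau$ and (12), their entries are at most $8v_c/\tau$. Since $v_c\ge1$, matrix Bernstein gives
$$\mathbb P\big(\|W_c\|_2\ge t\sqrt{v_c}\big)\le2p\exp\big(-\tau t^2/(16+2t)\big).$$
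A union bound over blocks and integration yield $\mathbb EZ\le C\Lambda R$.

Combining this with (14), and including the event that balancing fails, we obtain
$$\mathbb ED_{t+1}\le\Big(1-\frac1{12L}\Big)\mathbb ED_t+C\Lambda R.$$
The claim follows because $D_0\le np^2$. ∎

### A.4 Proof of Theorem 1

The constant prediction $1/(np^2)$ has loss at most $NL+1$, which is enough when $u=N/s$. When an initialization is used, condition on the first sample and apply Lemmas 1 and 2 with $t=12L^2$. Each run has expected loss $\lesssim su$ on its unused cells. The loss of $\hat P$ is at most the sum of these two losses.

There are polynomially many variables. The set $\mathcal F$ is a box intersected with a weighted nuclear norm ball centered in the box, and (2) has a polynomially bounded Lipschitz constant. Standard convex optimization therefore reaches accuracy $1$ in polynomial time. ∎

For Remark 1, take $a_0=1$, $I_c=J_c=\{1,\dots,p\}$, $\hat F_c=0$ and $v_c=1+2p\theta_c$, and use balancing. There are $\lesssim Kp$ lines. The matrices (6) satisfy (ii) and lose total mass at most $2Kp+1$. The bounds on $\|x\|_2$ and $\|y\|_2$ preceding (10) give $v_c\|F_c^*\|_*^2\le p^2+2p\pi_k$. So the system is admissible with some $R\lesssim Kp+\sqrt{KpN}$, and Lemma 2 applies.

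### A.5 Proof of Theorem 2

In this proof, *negligible* means smaller than every fixed power of $1/p$.

**Parameters.** By (3) and (4), $u\ge(N/s)^{1/3}\ge p^{\epsilon/3}$. The number $d_0=su^3/N$ satisfies
$$1\le d_0\le\min\{\gamma,\ \chi u,\ u^2\}.$$
Let $d=2^b-1$ be the largest integer of this form that is at most $d_0$. If $\gamma$ is bounded, take $d=1$ instead. In both cases $d\asymp d_0$. Set
$$\eta=\epsilon/5,\qquad r=\lfloor u^2/4\rfloor,\qquad x=\lfloor r^{1/2-\eta}\rfloor,\qquad G=\lfloor N/u^4\rfloor,$$
$$K=Gd+1,\qquad q=\frac1{4dK},\qquad J=\lceil\log^2p\rceil,\qquad \delta=\frac1{10J}.$$
Then $r\le p$, $G\ge1$, $Gd\le s/u$, and $Gd\asymp s/u\to\infty$.

**Design.** There is a background topic $0$ and there are $G$ groups of topics $(g,k)$, with $k\in\mathbb F_2^b\setminus\{0\}$. For nonzero $y,k\in\mathbb F_2^b$, let $h_{yk}\in\{0,1\}$ be their inner product modulo two. Each row and column of $(h_{yk})$ has $(d+1)/2$ ones, and
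$$\sum_y(2h_{yk}-1)h_{yk'}=\tfrac{d+1}2\,\mathbf 1\{k=k'\},\qquad \sum_y(2h_{yk}-1)=1. \tag{15}$$
An observation of type $(g,y)$ puts weight $1/K$ on topic $0$ and spreads the rest equally over the topics $(g,k)$ with $h_{yk}=1$. One further *pure* type puts all its weight on topic $0$. Repeat each of the $K$ types $K$ times. Then $n=K^2$, $n_{(g,k)}=K-1$ and $n_0=2K-1$.

Let $\psi_{i,(g,k)}$ equal $2h_{yk}-1$ on type $(g,y)$, $-1/K$ on the pure type, and zero elsewhere. Let $\psi_{i0}$ equal $n_0/K$ on the pure type and zero elsewhere. By (15), these weights satisfy (1) with bound $\max\{d,5\}\le\gamma$.

If $d=1$, each observation has at most two topics. The $K\times K$ matrix $W$ of types then has $\|W-I_K\|_F^2\le2/K$, and $KH_\Theta=W^\top W$. This proves the last statement of the theorem.

**Prior.** Let $\Theta_0$ equal $1/(4d)$ on $[r]^2$ and zero elsewhere, where $[r]=\{1,\dots,r\}$. Independently, each other topic is active with probability $1/2$. For an active topic, choose a uniform $2x$-subset of two disjoint copies of $[r]$, and call its two parts $S_{gk}$ and $T_{gk}$. For an inactive topic both sets are empty.

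Let $\Theta_{(g,k)}$ be constant on $S_{gk}\times T_{gk}$ and zero elsewhere. Choose the constant so that the mean of type $(g,y)$ on $[r]^2$ is
$$q\Big(1+\delta\sum_kh_{yk}\,\mathbf 1\{(j,\ell)\in S_{gk}\times T_{gk}\}\Big). \tag{16}$$
All means are at most $1/2$. For large $p$, the sparsity is at most $2r+2xGd\le s$, and the expected number of edges is at most $Gr^2+Gdx^2/4\le N$.

Let $\mathcal E$ be the event that, within each group, every pair lies in at most $\log p$ rectangles, and every node lies in at most $\chi-1$ of the sets $S_{gk}$ and at most $\chi-1$ of the sets $T_{gk}$. These counts are binomial. Their means are at most $dx^2/r^2\le Cr^{-2\eta}$ and $dx/r\le C\chi r^{-\eta}$, respectively. A sum of independent Bernoulli variables with mean $\lambda$ exceeds $t$ with probability at most $(e\lambda/t)^t$. Hence $\mathcal E$ fails with negligible probability. On $\mathcal E$, (CC$_\chi$) holds.

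**Consequence of a good estimator.** Suppose a polynomial-time estimator has worst-case risk below $su^{1-\epsilon}$ along a subsequence. Truncate its output at $1$. Symmetrize it by permuting the first $r$ rows and, independently, the first $r$ columns at random, and undoing the permutations afterwards. Neither change increases the worst-case risk.

Call $(g,j,\ell)$ *bad* if $\mathcal E$ fails or if
$$\sum_{i\text{ in group }g}\Big(\sqrt{\hat P(i,j,\ell)}-\sqrt{P(i,j,\ell)}\Big)^2\ge\delta^2/256.$$
Under the prior, with $g$ uniform, the probability $\xi$ of being bad is the same for all $(j,\ell)\in[r]^2$. Markov's inequality and $Gdx^2\asymp su^{1-4\eta}$ give
$$\xi\le\frac{256\,su^{1-\epsilon}}{\delta^2Gr^2}+\mathbb P(\mathcal E^c)=o\Big(\frac{dx^2}{r^2\log p}\Big). \tag{17}$$
In particular $\xi\to0$.

**Simulation.** Take an instance of (PC). Let $Z$ be the $r\times r$ adjacency matrix between two fixed halves of its vertices. Let $S,T$ be the parts of the clique in these halves, both empty under the null. Given $(S,T)$, the entries of $Z$ are independent, equal to one on $S\times T$, and fair bits elsewhere.

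We simulate $J$ data sets. For each, independently choose a uniform topic $(g,k)$ to carry the hidden rectangle $S\times T$, and draw the other topics from the prior. Except with negligible probability, these other topics cover each pair at most $\log p$ times per group. Assume this.

Fix $(j,\ell)\in[r]^2$ and collect its entries over all observations and all $J$ data sets. This vector should have one of two known product laws: $\mathsf P_1$ if $(j,\ell)\in S\times T$, and $\mathsf P_0$ otherwise. By (16), the laws differ in at most $JKd$ coordinates. In these coordinates the means are at most $2q$, and their ratio lies in $[1,1+\delta]$.

Since $(1+\delta)^{6J}<2$, the inequality $\mathsf P_1>2\mathsf P_0$ requires more than $6J$ ones in these coordinates. The expected number of ones is at most $J/2$. Therefore $\zeta=\sum(\mathsf P_1-2\mathsf P_0)_+$ is negligible.

If $Z_{j\ell}=1$, draw the vector from $\mathsf P_1$. Otherwise draw it from $(2\mathsf P_0-\mathsf P_1)_+/(1+\zeta)$. For the latter, propose from $\mathsf P_0$ and accept with probability $(1-\mathsf P_1/(2\mathsf P_0))_+$. Each attempt succeeds with probability at least $1/2$, so $J$ attempts suffice up to negligible error.

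If $Z_{j\ell}$ is a fair bit, the resulting mixture is within $\zeta$ of $\mathsf P_0$ in total variation. Doing this independently for all pairs produces the intended data sets up to negligible total variation. In particular, we may treat the $J$ experiments as independent and identically distributed given $(S,T)$.

**Test.** Run the estimator on each data set. For each pair $(j,\ell)$ we know two candidate mean vectors over group $g$, one with the hidden rectangle covering the pair and one without. Vote for the candidate closer to $\hat P$ in Hellinger distance. On $\mathcal E$, the squared distance between the candidates is at least
$$\frac{Kd}2\cdot\frac{(q\delta)^2}{8q}=\frac{\delta^2}{64}.$$
So the vote is correct unless $(g,j,\ell)$ is bad. Declare that a clique is present if some pair is voted "covered" in a majority of the $J$ experiments.

Under the null, each experiment follows the prior conditioned on its chosen topic being inactive. Each vote is wrong with probability at most $2\xi\le1/4$. By Hoeffding's inequality, the test errs with probability at most $r^2e^{-J/8}\to0$.

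Under the alternative, each experiment follows the prior conditioned on its chosen topic being active. On $\mathcal E$, a pair lies in at most $\log p$ of the $d$ rectangles of a group. By (17), the expected number of bad pairs in $S\times T$ is therefore at most
$$2r^2\xi\,\frac{\log p}d+2r^2\,\mathbb P(\mathcal E^c)=o(x^2).$$
Also $|S||T|\ge x^2/2$ with probability tending to one. By Markov's inequality, with probability tending to one over $(S,T)$, some pair in $S\times T$ has conditional probability at most $1/4$ of being bad. That pair wins its majority vote with probability at least $1-e^{-J/8}$.

Both errors tend to zero along the subsequence. The test has size polynomial in $p$, and hence in $r$. This contradicts (PC). ∎
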